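\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Fa}{Fa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\St}{St}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Complete Algorithms for Predicting Unseen Interventions\\ when the Causal Graph is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

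\begin{abstract}
Perturbation screens are analyzed with causal graphs largely in order to predict experiments that have not been performed. Existing completeness results for this task assume that the graph is known, or that conditional independence can be decided. Neither is available in a fully nonparametric analysis. In this paper, we determine which unseen interventions can be consistently predicted from samples under the faithfulness assumption, given observational data and an arbitrary collection of randomized experiments. We present two algorithms, one for causally sufficient systems and one that allows latent confounders. Each decides in polynomial time, from pairwise marginal independence tests, whether to predict or to abstain. We prove that both are consistent without smoothness assumptions, and that no consistent procedure makes predictions on more graphs. The two answers differ sharply. Without confounders, $\lceil\log_2p\rceil$ experiments suffice to predict every intervention on $p$ variables, even when the graph cannot be learned. If confounders are allowed, the only possible predictions are products of pieces of experiments already performed.
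\end{abstract}

\section{Introduction}

Technologies such as perturb-seq \cite{D16} measure gene expression under many interventions, but only a tiny fraction of all gene combinations can be perturbed. The usual response is to learn a directed acyclic graph (DAG) from the available experiments and use it to predict the rest. Wang, Solus, Yang and Uhler \cite{WSYU17} took this route. They introduced the algorithm IGSP, proved it consistent under faithfulness, emphasized that it is nonparametric, and assessed it on held-out interventions. They left latent confounders for future work.

The guarantee for IGSP takes conditional independence (CI) relations as input. For continuous variables these cannot be decided from samples without further assumptions \cite{SP20,S26}. A guarantee running from samples to predictions therefore requires an answer to the following question.

\begin{quote}
Given samples from a collection of experiments on a faithful system with unknown graph, which other interventions can be consistently predicted?
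\end{quote}

We answer this question for every collection of targets that includes the observational setting, both without latent confounders (Theorem~\ref{thm:one}) and with them (Theorem~\ref{thm:two}). In each case the answer is a combinatorial criterion with an explicit prediction formula. The converses are not restricted to constraint-based methods. They cover, for instance, likelihood scores and comparisons across experiments.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:alg} contains the two algorithms and their guarantees. We apply the criteria to standard designs in Section~\ref{sec:eval} and discuss limitations in Section~\ref{sec:disc}. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Complete identification methods differ in what they take as given. For a \emph{known graph}, the observational problem was solved in \cite{TP02,SP06} and the problem with arbitrary experiments in \cite{LCB19,KMEK22}. For a \emph{known equivalence class}, there are complete criteria for partially directed graphs \cite{P20} and for observational partial ancestral graphs \cite{JZB19}, and a general approach through constraint solving \cite{HEJ15}. The class itself is the intended output of algorithms such as GIES \cite{HB12} and IGSP \cite{WSYU17,YKU18}. We take only samples as given, and we know of no earlier complete criterion at this level.

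It is classical that faithfulness does not give uniform consistency \cite{RSSW03}. Our converses concern the weaker requirement of pointwise consistency. Shah and Peters \cite{SP20} proved CI testing hard by hiding information in late digits of the conditioning variable. Pointwise impossibility results for a single CI test are due to Boeken et al.\ \cite{BSGM26}, who use Baire category in the tradition of \cite{DP94}, and to Sutherland \cite{S26}. We use both hidden digits and Baire category. The new difficulty is that one set of mechanisms must imitate a larger graph in all experiments at once, although different experiments cut different paths.

Unconditional equivalence of DAGs was characterized in the observational setting by Markham et al.\ \cite{MDMS22}, and Lemma~\ref{lem:connect} is an interventional counterpart of their result. Marginal tests were used to learn ancestral relations from designed experiments in \cite{KSB17}. Dividing out mechanisms and factoring over confounded components go back to \cite{TP02}, and the formula in Algorithm~2 resembles the covering interventions of \cite{ABDK18}. Our perturbations are related to the parity constructions of \cite{SP06} and the local analysis of \cite{E18}. Examples in which confounding prevents the prediction of joint interventions from single ones appear in \cite{SS20}.

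\section{Preliminaries}\label{sec:prelim}

{\bf Causal models.} A \emph{causal graph} $\G$ is a DAG on $V\cup L$, where $V=[p]$ is observed and $L$ is a finite set of latent nodes without parents. From now on we reserve the term DAG for the case $L=\emptyset$. A \emph{source} is a node without parents. Every node is its own ancestor and descendant, and $\Fa(i):=\{i\}\cup\Pa(i)$. A \emph{model} on $\G$ consists of equations $X_i=g_i(X_{\Pa(i)},E_i)\in[0,1]$ for $i\in V$, where the noises $E_i$ and the latent variables are mutually independent.

{\bf Interventions.} Intervening on $J\subseteq V$ replaces the variables $X_i$, $i\in J$, by independent uniform variables. A \emph{design} is a known list $\I=\{I_1=\emptyset,I_2,\ldots,I_K\}$ of subsets of $V$. Experiment $k$ has the distribution $\PP^k$ on $[0,1]^V$ and the graph $\G^k$, obtained by deleting the arrows into $I_k$. We call $(\PP^1,\ldots,\PP^K)$ the \emph{data} of the model, and assume that these distributions have positive densities. The model is \emph{faithful} if the CI relations of each $\PP^k$ are exactly the $d$-separations of $\G^k$ among observed nodes. The \emph{signature} of $i\in V$ is $\sigma(i):=\{k:i\in I_k\}$.

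{\bf Predictors.} A \emph{query} is a pair of disjoint sets $J,Y\subseteq V$ with $Y\neq\emptyset$. Its answer $Q$ is the law of $(X_J,X_Y)$ under intervention on $J$. Since $X_J$ is uniform, $Q$ encodes the response of $X_Y$ to $\mathrm{do}(x_J)$ for almost every $x_J$. A \emph{predictor} receives $n$ independent samples from each $\PP^k$, and either abstains or returns a distribution $\hat Q_n$.

\begin{definition}
Fix a design, a query, and a family of graphs (all DAGs or all causal graphs on $V$). A predictor is \emph{sound} if, for every faithful model on a graph of the family and every $\eta>0$, the probability of returning an answer with $d_{TV}(\hat Q_n,Q)>\eta$ tends to $0$. It is \emph{consistent with domain $\mathcal D$} if it is sound and its probability of abstaining tends to $0$ for all faithful models on graphs in $\mathcal D$, and to $1$ for all faithful models on the other graphs of the family.
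\end{definition}

Our converses hold with any other metric in place of $d_{TV}$.

{\bf Regular models.} The converses use well-behaved distributions. In a \emph{regular} model the latent variables are uniform on $[0,1]$, and each $i\in V$ has a conditional density $f_i(x_{\Fa(i)})$ that is bounded away from zero and is a uniform limit of dyadic step functions. The model is \emph{finite}, of \emph{depth} $m$, if all $f_i$ depend only on the first $m$ binary digits of their arguments. Let $\RR_\varepsilon(\G)$ be the set of regular models for which the density of every $\PP^k$ is at uniform distance less than $\varepsilon$ from $1$. Under $\|f\|=\max_i\|f_i\|_\infty$ this is an open subset of a complete metric space, and finite models are dense in it. A subset is \emph{residual} if it contains a countable intersection of dense open sets. Residual sets are dense by Baire's theorem.

\section{Two Complete Prediction Algorithms}\label{sec:alg}

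For $i\in V$, let $N_k(i)$ be the set of observed nodes that have a common ancestor with $i$ in $\G^k$. We call the collection of these sets the \emph{pattern} of $\G$. Two graphs are \emph{equivalent} if they have the same pattern. Under faithfulness, $j\in N_k(i)$ exactly when $X_i$ and $X_j$ are dependent in $\PP^k$. Both algorithms estimate the pattern by declaring a pair dependent when its empirical distribution functions in experiment $k$ satisfy
\[
\sup_{s,t}|\hat F_{ij}(s,t)-\hat F_i(s)\hat F_j(t)|>n^{-1/4}.
\]
The following notions depend only on the pattern and the design.

\begin{definition}
Let $u,j\in V$ be distinct.
\begin{enumerate}
\item[(a)] The arrow $u\to j$ is \emph{admissible}, written $u\preceq j$, if $N_k(u)\subseteq N_k(j)$ for all $k\notin\sigma(j)$. An admissible arrow is \emph{weak} if $\sigma(u)\subseteq\sigma(j)$, and \emph{strong} otherwise.
\item[(b)] We write $u<j$ if a path of strong arrows leads from $u$ to $j$. The \emph{possible parents} of $j$ are $\Pa^+(j):=\{u:u\preceq j,\ j\not<u\}$.
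\item[(c)] The nodes are \emph{twins} if $\sigma(u)=\sigma(j)$ and $N_k(u)=N_k(j)$ for all $k\notin\sigma(j)$. A \emph{block} consists of a node and all its twins.
\item[(d)] The nodes are \emph{linked} if $u\in N_k(j)$ for all $k\notin\sigma(u)\cup\sigma(j)$.
\end{enumerate}
\end{definition}

All nodes of a block $B$ receive strong arrows from the same set, denoted $\St(B)$. For a query $(J,Y)$, let $D$ consist of $Y$ and all nodes joined to $Y$ by a directed path of strong arrows inside $V\setminus J$. Put
\[
D^+:=D\cup(\Pa^+(D)\setminus J).
\]
To \emph{normalize} a positive function $g$ on a cube, we cap it at the largest level $M\le\infty$ with $\int\min(g,M)\le1$ and rescale it to have integral one. Densities are estimated by a positive estimator that is almost surely $L^1$-consistent for every density. A histogram with $o(n)$ congruent cubic cells of shrinking size, mixed with weight $1/n$ with the uniform density, will do \cite{DG85}.

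\begin{algorithm}[ht]
\caption{Prediction without latent confounders}
\KwInput{Samples, a design $\I$, and a query $(J,Y)$.}
\KwOutput{An estimate of $Q$, or abstention.}
Estimate the pattern. If some node of $D^+$ has a twin in $J$, abstain\;
Sort the blocks in increasing lexicographic order of $\bigl(|\sigma(i)|,\ \sum_{k\notin\sigma(i)}|N_k(i)|\bigr)$, where $i$ is any node of the block\;
Let $F$ be the estimated density of $\PP^1$, and let $Z:=\emptyset$\;
For each block $B$ in order, set $f_B:=F(x_B\mid x_{Z\cup\St(B)})$, then $F:=F/f_B$ and $Z:=Z\cup B$\;
Normalize $\prod_{B\cap J=\emptyset}f_B$ on $[0,1]^V$ and return its marginal on $J\cup Y$.
\end{algorithm}

The order in Algorithm~1 need not be a causal order. Each division simulates an intervention on a block, after which it is safe to condition on that block wherever it lies in the graph. The algorithm thus recovers the joint mechanism of every block without finding its parents.

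\begin{theorem}\label{thm:one}
Over the family of DAGs, Algorithm~1 is consistent. Its domain is the set of DAGs for which no node of $D^+$ has a twin in $J$. This set contains the domain of every consistent predictor.
\end{theorem}

For the second algorithm, split $D$ into the connected components of the graph of linked pairs on $D$. For a component $S$ put $R_S:=\Pa^+(S)\cap J$. We say that experiment $k$ \emph{matches} $S$ if
\[
R_S\subseteq I_k\qquad\text{and}\qquad S\cap I_k=\emptyset.
\]

\begin{algorithm}[ht]
\caption{Prediction with latent confounders}
\KwInput{Samples, a design $\I$, and a query $(J,Y)$.}
\KwOutput{An estimate of $Q$, or abstention.}
Estimate the pattern. If some component of $D$ has no matching experiment, abstain\;
For each component $S$, let $F_S$ be the estimated density of $(X_{R_S},X_{S\cap Y})$ in a matching experiment\;
Normalize $\prod_SF_S$ on $[0,1]^{J\cup Y}$ and return it.
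\end{algorithm}

\begin{theorem}\label{thm:two}
Over the family of causal graphs, Algorithm~2 is consistent. Its domain is the set of graphs for which every component of $D$ has a matching experiment. If $\G$ is outside this set, then for every sound predictor and every $\varepsilon>0$ there is a residual set of faithful models $f\in\RR_\varepsilon(\G)$ with
\[
\limsup_{n\to\infty}\ \Pr\nolimits_f(\text{the predictor abstains})=1.
\]
In particular, the domain of Algorithm~2 contains that of every consistent predictor.
\end{theorem}

The converse in Theorem~\ref{thm:two} holds for each graph separately, and it allows the decision to abstain to depend on the distribution in any way. Both algorithms make that decision with $K\binom p2$ marginal tests and $O(Kp^3)$ further operations. Their consistency uses faithfulness only for marginal independence of pairs.

Both converses rest on the following result. It says that samples cannot certify the absence of arrows that leave the pattern unchanged.

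\begin{proposition}\label{prop:imitate}
Let $\G\subseteq\HH$ be equivalent causal graphs on the same nodes. Let $\varphi_n\in[0,1]$ be a statistic of $n$ samples from each experiment. Suppose that $\EE_h\varphi_n\to1$ for every finite faithful $h\in\RR_\varepsilon(\HH)$. Then $\limsup_n\EE_f\varphi_n=1$ for a residual set of faithful $f\in\RR_\varepsilon(\G)$.
\end{proposition}

\section{Evaluation}\label{sec:eval}

We evaluate the two criteria analytically in several standard situations.

{\bf Separating designs.} If all signatures are distinct, there are no twins, and Algorithm~1 answers every query on every DAG. Binary coding achieves this with $\lceil\log_2p\rceil$ experiments besides the observational one. Distinct signatures are also necessary: if $\sigma(u)=\sigma(v)$, then $u$ and $v$ are twins in the DAG whose only arrow is $u\to v$.

{\bf Single-gene screens.} Let $\I=\{\emptyset,\{1\},\ldots,\{p\}\}$, and consider the DAG with paths $1\to2\to4$ and $1\to3\to4$. Adding $1\to4$ does not change the pattern. By Proposition~\ref{prop:imitate}, no estimator consistently decides whether this arrow is present, although IGSP would decide it from exact CI relations. Algorithm~1 nevertheless predicts every intervention on either graph.

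{\bf The cost of allowing confounders.} If $Y=\{y\}$, then $D$ has a single component, so Algorithm~2 can only report a marginal of one performed experiment $k$. Moreover,
\[
I_k\cap\Pa(y)=J\cap\Pa(y).
\]
Indeed, a parent in $J$ belongs to $R_D$, while an observed parent outside $J$ either belongs to $D$ or has signature contained in $\sigma(y)$. Hence, on every graph, predicting the response of a gene to all subsets of its $d$ observed regulators requires $K\ge2^d$. This holds even if the true graph has no confounders, as long as the predictor must be sound in their presence.

Joint responses can still be new. For the chain $1\to2\to3\to4$ under a single-gene screen, the query $J=\{1,3\}$, $Y=\{2,4\}$ is answered by combining the experiments on $1$ and on $3$.

{\bf The Y-structure.} Take $1\to3\leftarrow2$ and $3\to4$, with observational data only. This is the standard example in which CI relations identify an effect, that of $3$ on $4$, despite possible confounding. Here $D=\{4\}$ and $R_D=\{3\}$, and no experiment matches. By Theorem~\ref{thm:two}, every sound predictor keeps abstaining, along a subsequence of sample sizes, on a residual set of models of this graph.

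\section{Discussion}\label{sec:disc}

We have determined how far faithfulness alone allows one to extrapolate from a given collection of randomized experiments. Under causal sufficiency the only obstruction is an intervention that separates twins upstream of the outcome. Without it, every component of the outcome must already have been observed under a matching experiment.

The converses rely on the absence of a modulus of continuity. For equicontinuous or suitable parametric classes, CI relations are testable \cite{BFM24,BSGM26} and more can be predicted. Our polynomial bound concerns the choice of formula, while evaluating the formula involves density estimation and its usual dependence on dimension. Theorem~\ref{thm:one} compares predictors whose limiting decision to abstain is determined by the graph, and we do not claim the stronger converse of Theorem~\ref{thm:two} in that setting. Finally, our interventions are randomized and have known targets. Deterministic knockouts and soft interventions need a separate analysis.

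\appendix
\section*{\LARGE Appendix}

\section{Combinatorics of Patterns}

Fix a causal graph $\G$ and its pattern. We repeatedly use that an observed source of $\G^k$ lies in $N_k(j)$ only if it is an ancestor of $j$ in $\G^k$. Call a causal graph \emph{compatible} if its arrows between observed nodes are admissible and the children of each latent node are pairwise linked.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\G$ is compatible, and the ends of an admissible arrow are linked.
\item[(b)] If $u<j$, then $u$ is a proper ancestor of $j$ in every graph equivalent to $\G$.
\item[(c)] Every directed path of admissible arrows has a subsequence with the same ends that is a path of admissible arrows in which only the first arrow can be weak.
\item[(d)] If $\HH$ is compatible, then $N_k^{\HH}(i)\subseteq N_k(i)$ for all $k,i$. In particular, compatible supergraphs of $\G$ are equivalent to $\G$.
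\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions. For (b), let $u\to j$ be strong and take $k\in\sigma(u)\setminus\sigma(j)$. Then $u$ is a source in experiment $k$ and $u\in N_k(j)$.

For (c), suppose that $x\preceq u\preceq j$ are consecutive nodes and the second arrow is weak. If $k\notin\sigma(j)$, then $k\notin\sigma(u)$, so $N_k(x)\subseteq N_k(u)\subseteq N_k(j)$. Thus $x\preceq j$, and $u$ can be dropped.

For (d), the sets $N_k$ increase along the arrows of $\HH^k$ between observed nodes. If $x,y$ have a common ancestor in $\HH^k$, they have observed ancestors $a,b$ that are equal or share a latent parent in $\HH^k$. In either case $a\in N_k(b)\subseteq N_k(y)$, and hence $y\in N_k(a)\subseteq N_k(x)$.
\end{proof}

In the rest of this section all graphs are DAGs. An arrow $u\to v$ is \emph{covered} if $\Pa(v)=\Pa(u)\cup\{u\}$. Reversing it preserves acyclicity and all $d$-separations \cite{C95}. A \emph{move} either passes between two equivalent DAGs, one of which contains the other, or reverses a covered arrow whose ends have equal signatures. Such a reversal leaves each $\G^k$ unchanged or reverses a covered arrow in it, so it preserves the $d$-separations of every experiment.

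\begin{lemma}\label{lem:twin}
Let $u,v$ be twins such that $v$ is not an ancestor of $u$ in $\G$. Replacing $\Pa(v)$ by $\Pa(u)\cup\{u\}$ gives an equivalent DAG $\G'$, joined to $\G$ by moves.
\end{lemma}

\begin{proof}
The union $\G\cup\G'$ is acyclic and compatible. It suffices to show that every source of $\G^k$ keeps its descendants in $(\G')^k$. For $k\in\sigma(v)$ the two graphs coincide. Otherwise, a source that is an ancestor of $v$ lies in $N_k(v)=N_k(u)$. It therefore reaches $u$ by a path avoiding $v$, and then reaches $v$ through the arrow $u\to v$.
\end{proof}

\begin{lemma}\label{lem:connect}
Any two equivalent DAGs $\G$ and $\HH$ are joined by a sequence of moves.
\end{lemma}

\begin{proof}
Suppose that $s$ is a source of $\G$ but not of $\HH$. Let $s'$ be a source of $\HH$ that is an ancestor of $s$ in $\HH$. Since $s\in N_1(s')$, there is a directed path from $s$ to $s'$ in $\G$. For $k\notin\sigma(s')$ this path avoids $I_k$. Otherwise its last node in $I_k$ would lie in $N_k(s')$, although that node and $s'$ are distinct sources of $\HH^k$. Hence $\sigma(s)\subseteq\sigma(s')$, and $N_k(s)\subseteq N_k(s')$ for $k\notin\sigma(s')$. By symmetry, $s$ and $s'$ are twins.

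Use Lemma~\ref{lem:twin} to make $s$ the only parent of $s'$ in $\G$, and reverse this covered arrow. This replaces the source $s$ by $s'$. After finitely many repetitions every source of $\G$ is a source of $\HH$. The two source sets are then equal, because every node lies in $N_1(s)$ for some source $s$ of $\G$, and distinct sources of $\HH$ have no common ancestor.

Let $\mathcal C$ consist of all strong arrows and all admissible arrows out of these common sources. Each of its arrows points from an ancestor to a descendant in both $\G$ and $\HH$. So $\G\cup\mathcal C$ and $\HH\cup\mathcal C$ are compatible DAGs. Apply Lemma~\ref{lem:basic}(c) to a directed path in $\G^k$ that starts at a source $s$ of $\G^k$. If the resulting first arrow is weak, then $s\notin I_k$, so $s$ is a source of $\G$. The shortened path therefore lies in $\mathcal C^k$. Thus $\mathcal C$ is equivalent to $\G$, and $\G,\ \G\cup\mathcal C,\ \mathcal C,\ \HH\cup\mathcal C,\ \HH$ is a sequence of moves.
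\end{proof}

\section{Proof of Proposition~\ref{prop:imitate}}

We identify a number in $[0,1]$ with its binary digits, coded as $\pm1$. A \emph{monomial} is a product of distinct digits. Every function of finitely many digits is a linear combination of monomials.

\begin{lemma}\label{lem:faithful}
For every causal graph, the faithful models are open among the regular models. For all large $m$ they are dense among the models of depth $m$.
\end{lemma}

\begin{proof}
A CI relation $X_a\perp X_b\mid X_C$ is the identity $F_{abC}F_C=F_{aC}F_{bC}$ between marginal densities. This is a closed condition, and at depth $m$ it is polynomial in the values of the $f_i$. It therefore suffices to violate it in one finite model, for each $k$ and each $d$-connected triple of $\G^k$.

For every DAG and $d$-connected triple there is a Markov distribution of binary variables with the corresponding dependence. This is due to Meek; see \cite[Lemma~2]{BFM24}. Apply it to $\G^k$, and perturb the conditional probabilities to be positive and dyadic. Represent each bit as the indicator of an interval with dyadic endpoints. Its length is the probability of that bit for a source of $\G^k$, and $1/2$ for other nodes. Conditional densities that are constant on each interval and on its complement give a finite model with uniform sources in experiment $k$ and the required dependence.
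\end{proof}

Fix a model $f$ of depth $m$ on $\G$. For $I,A\subseteq V$ put
\[
\Pi_I:=\prod_{i\in V\setminus I}f_i,\qquad \chi_A(I):=\mathbf 1[A\cap I=\emptyset].
\]
A function $c$ is \emph{centered at $i$} if $\int f_ic\,dx_i=0$ identically.

A \emph{gadget} consists of a set $A\subseteq V$, factors $a_i(x_{\Fa(i)})$ of depth $m$ with $|a_i|\le1$ for $i\in A$, and a set of \emph{wires}. A wire joins two distinct nodes $i,i'\in A$ and is \emph{located} at a node of $\Fa(i)\cap\Fa(i')$. We require that
\begin{enumerate}
\item[(i)] the wires connect $A$, and
\item[(ii)] for each $i\in A$, either $a_i$ is centered at $i$ or some wire incident to $i$ is located at $i$.
\end{enumerate}
The \emph{value} of the gadget is $\Phi(I,x):=\chi_A(I)\prod_{i\in A}a_i$.

\begin{lemma}\label{lem:gadget}
Let $\Phi_1,\ldots,\Phi_M$ be the values of gadgets that all contain the node $j$. Let $t_1,\ldots,t_M$ be real numbers with $\tau:=M\max_r|t_r|^{1/p}<1$. Assign to each wire its own digit, beyond the first $m$, of the variable at which it is located. There is a finite model $g$ on $\G$ with $|g_i-f_i|\le\tau f_i$ such that, for every $I\subseteq V$, the average of $\prod_{i\in V\setminus I}g_i$ over the wire digits equals
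\[
\Pi_I\Bigl(1+\sum_rt_r\Phi_r(I,x)\Bigr).
\]
\end{lemma}

\begin{proof}
Absorbing signs into the factors at $j$, assume that $t_r\ge0$. Let $\xi_e$ be the digit of the wire $e$. Define
\[
g_i:=f_i\Bigl(1+\sum_{r:\,i\in A_r}t_r^{1/|A_r|}\,a_{r,i}\prod_{e}\xi_e\Bigr),
\]
where $e$ ranges over the wires of gadget $r$ incident to $i$. This is a positive function of $x_{\Fa(i)}$, and $\int g_i\,dx_i=1$ by (ii).

In the expansion of $\prod_{i\notin I}g_i$, each node selects at most one gadget. If a gadget is selected by some but not all of its nodes, then by (i) one of its wire digits occurs exactly once, and the term averages to zero. Since $j$ selects at most one gadget, the remaining terms are the one with no selection and those in which a single gadget is selected by all its nodes. The latter require $A_r\cap I=\emptyset$ and contribute $\Pi_I\,t_r\prod_i a_{r,i}$.
\end{proof}

Write $\Phi\approx\Phi'$ if $\int\Pi_{I_k}\bigl(\Phi(I_k,x)-\Phi'(I_k,x)\bigr)dx_L=0$ for all $k$ and $x_V$. The next lemma expresses the effect of one extra arrow through gadgets, in all experiments simultaneously.

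\begin{lemma}\label{lem:decomp}
Suppose that adding $u\to j$ to $\G$ gives an equivalent causal graph $\HH$. Let $a(x_{\Fa(j)},x_u)$ have depth $m$ and be centered at $j$. Then
\[
\chi_{\{j\}}\,a\approx\sum_{r=1}^Mt_r\Phi_r
\]
for gadgets of $\G$ containing $j$, with $|t_r|\le C\|a\|_\infty$. Here $M$ is bounded in terms of $m,\HH,\I$, and $C$ in terms of these and a positive lower bound on the $f_i$.
\end{lemma}

\begin{proof}
Write $\An_k$ for ancestors in $\G^k$. Say that experiments $k$ and $l$ \emph{agree on} $B\subseteq V$ if $I_l\cap\An_k(B)=I_k\cap\An_k(B)$. In that case $\An_l(B)=\An_k(B)$. So agreement on $B$ is an equivalence relation, which becomes finer as $B$ grows.

Expanding in the digits of $x_u$, we may assume that $a=c_j\omega_0$, where $c_j(x_{\Fa(j)})$ is centered at $j$ and $\omega_0(x_u)$ is a monomial. The experiments with $j\notin I_k$ split into classes of agreement on $\{j\}$. It suffices to decompose $\mathbf 1[k\in E_0]\,c_j\omega_0$ for one such class $E_0$. Pick $k_0\in E_0$, and set
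\[
\Gamma:=\An_{k_0}(j),\qquad\Delta:=\An_{k_0}(u)\setminus\Gamma.
\]
A directed path in $\G^{k_0}$ from a node of $\Delta$ to $u$ stays in $\Delta$. For $k\in E_0$ it also avoids $I_k$. Otherwise its last node in $I_k$ would be an ancestor of $j$ in $\HH^k$. By equivalence that node would lie in $N_k(j)$, and hence in $\An_k(j)=\Gamma$. Thus all nodes of $\Delta$ are ancestors of $j$ in $\HH^k$. Using equivalence again gives:

\smallskip
$(*)$ For $k\in E_0$, every observed node that lies in $\Delta$, or is a child in $\G^k$ of a node of $\Delta$, belongs to $N_k(j)\setminus I_k$.
\smallskip

\emph{Step 1: center the observed variables of $\Delta$.} Let $U:=(\Gamma\setminus\{j\})\cup(\Delta\cap L)$. We claim that every depth-$m$ function of $x_{U\cup\Delta}$ is a linear combination of products $\omega\prod_{w\in W}c_w$. Here $W\subseteq\Delta\cap V$, each $c_w(x_{\Fa(w)})$ is centered at $w$, and $\omega$ is a monomial in $x_U$.

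This is a Hoeffding-type expansion. Let $w$ be the topologically last node of $\Delta\cap V$ on which the function depends. Expand in monomials $\rho(x_w)$, and write $\rho=(\rho-\mu_\rho)+\mu_\rho$ with $\mu_\rho:=\int f_w\rho\,dx_w$. The first summand is centered at $w$. The second depends only on the parents of $w$. These precede $w$ and lie in $U\cup\Delta$, because $w\notin I_{k_0}$ and $j$ is not an ancestor of $u$. Induction on $w$, applied to the coefficient of $\rho$ and to its product with $\mu_\rho$, proves the claim.

Apply the claim to $\omega_0$, put $B=W\cup\{j\}$, and split $E_0$ into classes of agreement on $B$. We are left with terms
\begin{equation}\label{eq:term}
\mathbf 1[k\in E]\;\omega\prod_{v\in B}c_v .
\end{equation}
In each, $E\subseteq E_0$ is a class of agreement on $B$, the monomial $\omega$ involves only $x_U$, and each $c_v$ is centered at $v$. Moreover $B\cap\Gamma=\{j\}$, and $B\subseteq N_k(j)\setminus I_k$ for $k\in E$.

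\emph{Step 2: attach the latent variables.} Suppose that $\omega$ involves a variable $\lambda\notin\An_k(B)$, where $k\in E$. Then $\lambda\in\Delta\cap L$, and no $c_v$ depends on $x_\lambda$. Let $C_k$ be the set of children of $\lambda$ in $\G^k$. It is disjoint from $\An_k(B)$. The function
\[
\Pi_{I_k}\,\omega\prod_{v\in B}c_v\prod_{v\in C_k}f_v^{-1}
\]
depends on $x_\lambda$ only through $\omega$, so its integral over $x_\lambda$ vanishes. Write $f_v^{-1}=1+e_v$, and note that $e_v$ is centered at $v$. Expanding the last product shows that \eqref{eq:term} is $\approx$ to
\[
-\sum_{B'}\mathbf 1[k\in E,\ B'\cap I_k=\emptyset]\;\omega\prod_{v\in B}c_v\prod_{v\in B'}e_v,
\]
where $B'$ ranges over the nonempty sets of children of $\lambda$ in $\G$. Split each indicator into classes of agreement on $B\cup B'$. By $(*)$ we again obtain terms of the form \eqref{eq:term}, and their ancestor sets have grown to include $\lambda$. After at most $|L|$ rounds, every variable of $\omega$ lies in $\An_k(B)\setminus B$.

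\emph{Step 3: expand the indicator.} For $k\in E$ put $A:=(\An_k(B)\cap V)\setminus I_k$ and $T:=\An_k(B)\cap I_k$. For every experiment $l$,
\[
\mathbf 1[l\in E]=\chi_A(I_l)\prod_{t\in T}\bigl(1-\chi_{\{t\}}(I_l)\bigr)=\sum_{T'\subseteq T}(-1)^{|T'|}\chi_{A\cup T'}(I_l).
\]
We make each $A\cup T'$ a gadget. Start with the factors $c_v$ on $B$ and $1$ elsewhere. Every node of $\An_k(B)\setminus B$ has a child in $A$. For each variable of $\omega$, multiply the factor of such a child by the corresponding part of $\omega$. The factors on $B$ remain centered. Include all possible wires. Then (ii) holds, since a node outside $B$ is joined to a child by a wire located at that node.

For (i), every node is connected to $B$ along a directed path. Each $v\in B$ has a common ancestor $z$ with $j$ in $\G^k$, and the two paths from $z$ lie in $A$ except possibly for $z$. If $z\notin A$, its two successors coincide or are joined by a wire located at $z$. Hence $v$ is connected to $j$.

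Finally, rescale the factors to be bounded by one. The number of terms in each step is bounded in terms of $m,\HH,\I$. The bound on the coefficients follows from $|\mu_\rho|\le1$ and $|e_v|\le1+f_v^{-1}$.
\end{proof}

\begin{lemma}\label{lem:simulate}
Let $\G\subseteq\HH$ be equivalent causal graphs on the same nodes. For every $m$ there is an $m'\ge m$ with the following property. Let $f$ be a depth-$m$ model on $\G$, and let $\eta>0$. For every depth-$m$ model $h$ on $\HH$ sufficiently close to $f$, there is a depth-$m'$ model $g$ on $\G$ with $\|g-f\|<\eta$ such that, in every experiment, the first $m$ digits of the observed variables have the same joint law under $g$ and $h$.
\end{lemma}

\begin{proof}
The property is transitive along $\G\subseteq\HH'\subseteq\HH$. First replace $h$ by a model on $\HH'$ of a fixed larger depth, as close to $f$ as we wish. Then apply the property of $\G\subseteq\HH'$ at that depth. All graphs between $\G$ and $\HH$ are equivalent, so we may assume that $\HH$ has just one more arrow, $u\to j$.

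Let $f'$ be the model on $\G$ with $f'_j=f_j$ and $f'_i=h_i$ for $i\ne j$. The function $a:=(h_j-f_j)/f_j$ is centered at $j$, and
\[
\prod_{i\in V\setminus I}h_i=\bigl(1+\chi_{\{j\}}(I)\,a\bigr)\prod_{i\in V\setminus I}f_i'.
\]
Apply Lemmas~\ref{lem:decomp} and~\ref{lem:gadget} with base model $f'$. The number of wires, and hence $m'$, is bounded independently of $f$ and $h$. As $h\to f$ we have $f'\to f$ and $a\to0$, while $C$ stays bounded. Hence $g\to f$.
\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:imitate}.} The sets
\[
O_r:=\{f\in\RR_\varepsilon(\G):\EE_f\varphi_n>1-1/r\text{ for some }n\ge r\}
\]
are open. By Lemma~\ref{lem:faithful}, it suffices to show that they are dense.

Take a ball of radius $\eta$ in $\RR_\varepsilon(\G)$ around a finite model $f$, and regard $f$ as having a large depth $m$. Choose a faithful $h\in\RR_\varepsilon(\HH)$ of depth $m$, so close to $f$ that Lemma~\ref{lem:simulate} provides a model $g$ in the ball. Let $g^N$ be obtained from $g$ by moving the digits $m+1,\ldots,m'$ of every variable $N$ places further out. Then $g^N$ is still in the ball. In every experiment, the first $m+N$ digits of the observed variables have the same law under $g^N$ and $h$.

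The densities are bounded uniformly in $N$, and $\varphi_n$ can be approximated in $L^1$ by functions of finitely many digits. Therefore $\EE_{g^N}\varphi_n\to\EE_h\varphi_n$ as $N\to\infty$, for each $n$. Choosing first $n$ and then $N$ large gives $g^N\in O_r$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:one}}

\emph{Two facts about estimation.} First, by the Vapnik--Chervonenkis inequality and the Borel--Cantelli lemma, bivariate empirical distribution functions have uniform error $o(n^{-1/4})$ almost surely. So the estimated pattern is almost surely correct for all large $n$.

Second, suppose that positive functions $g_n$ converge in measure to a probability density $g$ on a cube. Then their normalizations converge to $g$ in $L^1$. Indeed, if $M<\operatorname{ess\,sup}g$, then $\int\min(g,M)<1$, so the cap is eventually at least $M$. The capped functions $\tilde g_n$ therefore converge to $g$ in measure. Since $\int\tilde g_n\le1$, dominated convergence gives $\int|\tilde g_n-g|\le2\int(g-\tilde g_n)_+\to0$.

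\medskip\noindent\emph{Consistency.} Let $f_i$ be the true conditional densities, and run Algorithm~1 with the true pattern and observational density. We show by induction that $f_B=\prod_{i\in B}f_i$. When $B$ is reached, $F=\prod_{i\notin Z}f_i$ is the density under intervention on $Z$.

A parent $u\notin B$ of a node of $B$ sends it an admissible arrow. If the arrow is strong, then $u\in\St(B)$. If it is weak, then the block of $u$ is earlier in the order, so $u\in Z$. By Lemma~\ref{lem:basic}(b), each node of $\St(B)$ is a proper ancestor of every node of $B$, and so it is not a descendant of $B$. Thus, once the arrows into $Z$ are deleted, $Z\cup\St(B)$ consists of nondescendants of $B$ and contains all parents of $B$ outside $B$. In that graph the set of nondescendants of $B$ is closed under taking parents, and so is its union with $B$. Marginalizing $F$ to these two sets gives $F(x_B\mid x_{Z\cup\St(B)})=\prod_{i\in B}f_i$.

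The product in the last line of the algorithm is therefore the density under intervention on $\bar J$, the union of the blocks that meet $J$. By Lemma~\ref{lem:basic}(b,c), every node with a directed path to $Y$ inside $V\setminus J$ belongs to $D^+$. If the criterion holds, no such node is in $\bar J$. So intervening on $J$ and on $\bar J$ gives the same law of $(X_J,X_Y)$.

For disjoint $B$ and $W$, the map $F\mapsto F/F(x_B\mid x_W)$ sends positive probability densities to positive probability densities. If $F_n\to F$ in $L^1$, then the conditional densities and the images converge in measure, and the images converge in $L^1$ by Scheff\'e's lemma. Hence, almost surely, all estimated $f_B$ converge in measure. The two facts above now give consistency.

\medskip\noindent\emph{Completeness.} Let $\mathcal D$ be the domain of a consistent predictor. We first show that moves preserve membership in $\mathcal D$. For equivalent $\G\subseteq\HH$, apply Proposition~\ref{prop:imitate}. Take $\varphi_n$ to be the probability, given the sample, of answering if $\HH\in\mathcal D$, and of abstaining otherwise. For a covered arrow $u\to v$ with $\sigma(u)=\sigma(v)$, the substitution
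\begin{equation}\label{eq:reverse}
f_v':=\int f_uf_v\,dx_u,\qquad f_u':=f_uf_v/f_v'
\end{equation}
turns a faithful regular model into a faithful model on the reversed graph with the same data. By Lemma~\ref{lem:connect}, $\mathcal D$ is a union of equivalence classes.

Now suppose that, for $\G$, a node $v\in D^+$ has a twin $u\in J$. We construct an equivalent DAG that cannot belong to $\mathcal D$. For a permutation $\pi$, let $\G_\pi$ consist of all admissible arrows that point forward in $\pi$.

Take a topological order of $\G$. Apply Lemma~\ref{lem:twin} to the first node of each block and each of its twins. The resulting DAG has a topological order $\pi$ in which every block is consecutive, obtained by ordering the blocks according to their first nodes. By Lemma~\ref{lem:basic}, $\G_\pi$ is equivalent to $\G$ and contains all strong arrows. Transposing adjacent twins in $\pi$ is a move, so each block may be ordered as we wish.

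If the block of $v$ meets $D$, we may assume that $v\in D$. We place $u$ immediately before $v$ and put $\G^*:=\G_\pi$.

Otherwise $v\in\Pa^+(w)$ for some $w\in D$ in another block. Place $u$ immediately before $v$, and place $w$ last in its block. We claim that $w$ is not an ancestor of $v$ in $\G_\pi$. If it were, then Lemma~\ref{lem:basic}(c) and $w\not<v$ would give a path $w\to x\to\cdots\to v$ in $\G_\pi$ whose first arrow is weak. Let $k\notin\sigma(w)$. If this path met $I_k$, its last node in $I_k$ would lie in $N_k(v)\subseteq N_k(w)$ and be an ancestor of $w$, contradicting acyclicity. Hence $k\notin\sigma(x)$, and
\[
N_k(w)\subseteq N_k(x)\subseteq N_k(v)\subseteq N_k(w).
\]
Since also $\sigma(w)\subseteq\sigma(x)$, the node $x$ is a twin of $w$ that follows $w$. This contradiction proves the claim. Let $\G^*$ be $\G_\pi$ together with the arrow $v\to w$.

In both cases $\G^*$ is a DAG equivalent to $\G$, the arrow $u\to v$ is covered, and there is a directed path from $v$ to some $y\in Y$ avoiding $J$. Let $s_i$ be the first digit of $x_i$. For small $\delta>0$, put $f_b=1+\delta s_as_b$ for each arrow $a\to b$ of the path $u\to v\to\cdots\to y$, and $f_i=1$ elsewhere. Under intervention on $J$, the mean of $s_us_y$ is a positive power of $\delta$. After the reversal \eqref{eq:reverse} it is $0$. Both means are continuous in $f$, so by Lemma~\ref{lem:faithful} they also differ for some faithful $f$. This gives two faithful models with the same data and different answers. A sound predictor must abstain on these data with probability tending to one. Hence $\G^*\notin\mathcal D$, and so $\G\notin\mathcal D$. \hfill$\square$

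\section{Proof of Theorem~\ref{thm:two}}

Let $\M$ be the causal graph consisting of all strong arrows and, for every nonempty set of pairwise linked nodes, a latent parent of exactly that set. For a permutation $\pi$ extending $<$, let $\M_\pi$ be $\M$ together with all admissible arrows that point forward in $\pi$. These graphs are compatible, and they are used only in the proof.

\begin{lemma}\label{lem:subst}
Every model on $\G$ has the same data as a model on $\M$. Consequently, $\M$ and all $\M_\pi$ are equivalent to $\G$.
\end{lemma}

\begin{proof}
For $j\in V$, let $W(j)$ be the set of observed nodes having a directed path to $j$ on which all signatures are contained in $\sigma(j)$. Compose the equations of the nodes in $W(j)$. This gives a \emph{reduced equation} for $X_j$ in terms of the noises of $W(j)$ and the parents of $W(j)$ outside $W(j)$. It is valid under every intervention that avoids $W(j)$, and in particular in every experiment $k\notin\sigma(j)$.

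An observed argument $b$ of the reduced equation has $\sigma(b)\not\subseteq\sigma(j)$, and it is an ancestor of $j$ in $\G^k$ for all $k\notin\sigma(j)$. So $b\to j$ is strong. If a noise or latent variable occurs in the reduced equations of both $j$ and $j'$, then these nodes have a common ancestor in $\G^k$ for all $k\notin\sigma(j)\cup\sigma(j')$. So they are linked. The reduced equations thus form a model on $\M$ with the same data.

Applying this to a faithful model shows that the pattern of $\M$ contains that of $\G$. Lemma~\ref{lem:basic}(d) gives the opposite inclusion for $\M$ and $\M_\pi$.
\end{proof}

\begin{lemma}\label{lem:silent}
Suppose that a component $S$ of $D$ has no matching experiment. Then, for some $\pi$, there is a model of $\pm1$-valued variables on $\M_\pi$ that is uniform in every experiment of $\I$, while the variables in $Y$ are not jointly uniform under intervention on $J$. Here interventions assign uniform signs.
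\end{lemma}

\begin{proof}
Suppose first that some $u\in J$ is a possible parent of some $w\in S$ through a weak arrow. Put $R:=\{u\}$ and choose $\pi$ with $u$ before $w$, which is possible since $w\not<u$. If there is no such $u$, put $R:=R_S$ and let $\pi$ be any extension of $<$. In both cases no experiment has $R\subseteq I_k$ and $S\cap I_k=\emptyset$.

By the definition of $D$ and Lemma~\ref{lem:basic}(a), the set $S\cap Y$ is nonempty, and each $v\in(S\cup R)\setminus Y$ has a child $c(v)\in S$ in $\M_\pi$. Start from the uniform model, and write $s_i$ for the first digit of $x_i$. For each $R'\subseteq R$, define a gadget on $A=S\cup R'$ with the centered factors
\[
a_i:=s_i\prod_{v\in A\setminus Y:\ c(v)=i}s_v.
\]
Join every linked pair in $A$ by a wire located at a common latent parent. These wires connect $A$, and $\prod_ia_i=\prod_{y\in S\cap Y}s_y$.

Apply Lemma~\ref{lem:gadget} with the coefficients $(-1)^{|R'|}t$, for small $t>0$. All wire digits are latent. So, under intervention on $I$, the signs $s_i$ have density
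\[
1+t\,\chi_S(I)\prod_{u\in R}\bigl(1-\chi_{\{u\}}(I)\bigr)\prod_{y\in S\cap Y}s_y
\]
relative to the uniform law. This equals $1$ for every $I=I_k$, and $1+t\prod_{y\in S\cap Y}s_y$ for $I=J$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:two}.} Suppose that every component has a matching experiment, and let $w$ lie in the component $S$. A node $u\in W(w)\cap J$ would be a possible parent of $w$ with $\sigma(u)\subseteq\sigma(w)$, and then no experiment could match $S$. So $W(w)\cap J=\emptyset$. The reduced equation for $X_w$ therefore holds under intervention on $J$, as well as in the matching experiment.

The observed arguments of this equation send strong arrows to $w$, so they lie in $S\cup R_S$. Thus, in both regimes, $X_S$ is the same function of the uniform vector $X_{R_S}$ and of an independent collection of noises and latent variables. Different components are not linked, so their collections are disjoint. Under intervention on $J$, the vectors $X_S$ are therefore independent given $X_J$. It follows that $Q$ has as its density the product of the densities estimated in Algorithm~2. The two facts about estimation from the previous section give consistency.

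For the converse, suppose that $\G$ fails the criterion, and fix a sound predictor. Let $\rho$ be a topological order of the observed nodes of $\G$, and put $\HH:=\G\cup\M_\rho$, keeping the latent nodes of the two graphs distinct. Adding isolated latent nodes to $\G$ changes neither its pattern nor its models. So we may regard $\G\subseteq\HH$ as equivalent graphs on the same nodes. By Proposition~\ref{prop:imitate}, it suffices to show that the probability of abstaining tends to one at every finite faithful model $h$ on $\HH$.

Let $h$ have depth $m$, and take $\pi$ from Lemma~\ref{lem:silent}. We build two models on $\M_\pi$. In both, the first $m$ digits of the variables follow the reduced equations of the first $m$ digits under $h$, as in Lemma~\ref{lem:subst}. In the first model all later digits are independent fair signs. The second model differs only in digit $m+1$, which follows an independent copy of the model of Lemma~\ref{lem:silent}. Both models have the same data as $h$, and their answers to the query differ.

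It remains to check that they are faithful to $\M_\pi$. A CI relation of their common distribution $\PP^k$ is a $d$-separation of $\HH^k$, since $h$ is faithful. Take any faithful model on $\M_\pi$. By Lemma~\ref{lem:subst} it has the data of a model on $\M\subseteq\HH$, so it also satisfies this relation. The relation is therefore a $d$-separation of $\M_\pi^k$, as required.

No output can be close to both answers. Soundness at the two models thus forces the probability of abstaining on these data to tend to one. \hfill$\square$

\end{document}
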